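\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lo}{\mathcal{L}}

\title{\bf Inner approximations of the region of attraction can require degree
exponential in the time horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Korda, Henrion and Jones complemented the semidefinite hierarchy of outer
approximations of the finite-time region of attraction (ROA) with a convergent
hierarchy of inner approximations. We show that the two hierarchies depend very
differently on the horizon $T$. We consider autonomous polynomial systems whose
target set equals the constraint set. For every such system and every fixed
volume error, relaxation order $O(\log^2T)$ suffices for the outer hierarchy and
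order $e^{O(T)}$ suffices for the inner one. Two examples show that the
exponential is unavoidable. For an explicit planar system whose ROA is
exponentially close in area to a square, the inner hierarchy returns the empty
set at all orders up to $e^{cT}$. For a system in dimension seven whose ROA
contains half of the constraint set, every feasible solution of degree up to
$e^{cT}$ certifies a volume of at most $e^{-cT}$, so no change of the objective
function can help.
\end{abstract}

\section{Introduction}

The region of attraction (ROA) of a constrained system consists of the initial
states whose trajectories respect the constraints up to a final time $T$ and lie
in a target set at that time. When the target is the constraint set itself, the
ROA is the set of states that are safe for $T$ units of time. An inner
approximation is then a proof of safety, and one would like $T$ to be large.

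In~\cite{roa} Henrion and Korda approximated the ROA from outside by a hierarchy
of linear matrix inequality (LMI) problems. In~\cite{inner} Korda, Henrion and
Jones applied the same approach to the complement of the ROA and obtained inner
approximations, with matching convergence theorems for each fixed $T$. An
asymmetry appeared later for the infinite horizon: outer approximations converge
in general~\cite{mci}, while the inner scheme of~\cite{oustry} uses a slack
variable and additional assumptions. Convergence rates are available for related
hierarchies~\cite{rates,schlosser}, and optimal rates have been announced for
static polynomial optimization~\cite{optimal}. These results fix the problem and
let the accuracy vary.

In this paper we fix the system and the accuracy and let $T$ grow. The system is
autonomous and the target equals the constraint set. We prove that the worst-case
order of the inner hierarchy is $e^{\Theta(T)}$ (Theorems~\ref{thm:plane},
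\ref{thm:skew} and~\ref{thm:inner}), whereas order $O(\log^2T)$ always suffices
for the outer hierarchy (Theorem~\ref{thm:outer}). The lower bounds do not come
from a set that is hard to describe. In the first example the set to be
certified is an invariant square in the plane, and the optimal solution
certifies no point of it. In the second it is one half of the constraint set,
cut off by an invariant hyperplane, and no feasible solution certifies more than
an exponentially small volume. The second bound holds for all barrier
certificates in the convex form of~\cite{prajna} that are polynomial in the
state, with arbitrary $C^1$ dependence on time. Neither lower bound uses sums of
squares.

We know of no earlier lower bound in terms of the horizon for this hierarchy.
Converse theorems give the existence of finite-horizon barrier
certificates~\cite{li}, and conservatism of the convex condition was observed
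numerically in~\cite{kong}. The closest negative results concern polynomial
Lyapunov functions, which may fail to exist or may need very high
degree~\cite{akp,zhao}. Several of our tools are borrowed. Degree lower bounds
from extremal properties of polynomials go back to Stengle~\cite{stengle}. The
second example is driven by an attractor of Smale--Williams type, realized by
alternating oscillators as in~\cite{kuznetsov}, and is steered in the manner of
the blenders of~\cite{bonatti}. The proof of Theorem~\ref{thm:inner} follows the
scheme of~\cite{rates,schlosser}.

\section{Problem statement}

Consider the system $\dot x=f(x)$ with $f_i\in\R[x]$, $i=1,\dots,n$, and with flow
$\varphi_t$. For a polynomial $g$ let
\[
X:=\{g>0\},\qquad \bar X:=\{g\ge0\},\qquad X_\partial:=\{g=0\},
\]
and assume that $X$ is nonempty and $\bar X$ is compact. This is the setting
of~\cite{inner} with $g_X=g_T=g$ and a time-independent vector field.

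\subsection{Region of attraction (ROA)}
The ROA and its complement are
\[
X_0(T):=\{x\in X:\varphi_t(x)\in X\ \ \forall\,t\in[0,T]\},\qquad
X_0^c(T):=X\setminus X_0(T).
\]
Replacing $X$ by $\bar X$ defines the set $\bar X_0(T)$ approximated
in~\cite{roa}. If $\mathrm{grad}\,g\ne0$ on $X_\partial$, as in both of our
examples, the two sets differ by a null set. Indeed, states whose trajectories
are tangent to $X_\partial$ are critical values of
$(t,z)\mapsto\varphi_{-t}(z)$, $z\in X_\partial$, and Sard's theorem applies.

\subsection{Inner and outer hierarchies}
Let $\lambda$ be the Lebesgue measure and
$\Lo v:=\partial v/\partial t+\mathrm{grad}\,v\cdot f$. Let $Q_k(g_1,\dots,g_m)$
be the set of polynomials $\sigma_0+\sum_i\sigma_ig_i$, where the $\sigma_i$ are
sums of squares and each term has degree at most $2k$. The inner LMI problem of
order $k$ is\footnote{In~\cite{inner} some multipliers of the boundary constraint
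are printed with argument $x$ only. We let them depend on $(t,x)$, as duality
with the moment problem requires. The lower bounds hold under either reading.}
\begin{equation}\label{lmi}
\begin{array}{rcll}
d_k^*(T)&=&\inf&\int_Xw\,d\lambda\\
&&\mathrm{s.t.}&-\Lo v\in Q_k(t(T-t),g)\\
&&&v\in Q_k(t(T-t),g,-g)\\
&&&w-v(0,\cdot)-1\in Q_k(g),\quad w\in Q_k(g),
\end{array}
\end{equation}
over polynomials $v(t,x)$ and $w(x)$ of degree at most $2k$. The inner
approximation is $X_{0k}:=\{x\in X:w(x)<1\}$. Every feasible $w$ is nonnegative
on $X$ and at least one on $X_0^c(T)$, so $X_{0k}\subset X_0(T)$ and
\begin{equation}\label{gap}
\lambda(X_0(T)\setminus X_{0k})\le\int_Xw\,d\lambda-\lambda(X_0^c(T)).
\end{equation}

The outer problem of~\cite{roa} is~(\ref{lmi}) with the second constraint
replaced by $v(T,\cdot)\in Q_k(g)$. We write $o_k^*(T)$ for its value. Here
$\{x\in\bar X:w(x)\ge1\}$ contains $\bar X_0(T)$, and the excess volume is at most
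$\int_Xw\,d\lambda-\lambda(\bar X_0(T))$.

\section{Barriers}

In this section we isolate the properties of~(\ref{lmi}) on which the lower
bounds rest.

\paragraph{Notation} The letters $c$ and $C$ denote positive constants that depend
only on the system and the constraint set, and may change from line to line.
Balls are open.

\medskip
A \emph{barrier of degree $d\ge1$} for the horizon $T$ is a function
$v\in C^1([0,T]\times\R^n)$ such that each $v(t,\cdot)$ is a polynomial of degree
at most $d$, and
\[
\Lo v\le0\ \text{ on }[0,T]\times\bar X,\qquad v\ge0\ \text{ on }[0,T]\times X_\partial .
\]
The condition $\Lo v\le\beta v$ with constant $\beta$, as in~\cite{kong}, is
covered by passing to $e^{-\beta t}v$. Every barrier has two properties:
\begin{itemize}
\item[(B1)] $v$ is nonincreasing along trajectories that stay in $\bar X$;
\item[(B2)] $v(t,x)\ge0$ if the trajectory from $x\in X$ reaches $X_\partial$
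within time $T-t$.
\end{itemize}
Thus the \emph{certified set} $\{x\in X:v(0,x)<0\}$ lies in $X_0(T)$. If $(v,w)$ is
feasible in~(\ref{lmi}), then $v$ is a barrier of degree $2k$ and its certified
set contains $X_{0k}$.

\begin{lemma}\label{lem:markov}
Let $p$ be a univariate polynomial of degree at most $d$ with $|p|\le A$ on an
interval $I$ of length at least $1/4$. If $16d^2\delta\le1$, $a\in I$ and
$|b-a|\le2\delta$, then $|p(b)-p(a)|\le32d^2\delta A$.
\end{lemma}
\begin{proof}
Markov's inequality gives $|p^{(j)}(a)|\le(8d^2)^jA$. By Taylor's formula,
$|p(b)-p(a)|\le(e^{16d^2\delta}-1)A\le32d^2\delta A$.
\end{proof}

\section{A planar example}

In this section we show that~(\ref{lmi}) can return the empty set up to an
exponential order. Take $g=9-|x|^2$ and
\begin{equation}\label{plane}
\dot x_1=(1-x_1^2)(x_2+\alpha x_1),\quad
\dot x_2=(1-x_2^2)(-x_1+\alpha x_2),\quad \alpha:=\frac{3-|x|^2}{4}.
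\end{equation}
The system is symmetric under quarter turns. The lines $x_i=\pm1$ are invariant,
and so is the square $S:=[-1,1]^2$.

The boundary of $S$ is a heteroclinic cycle. Trajectories inside $S$ approach it
exponentially fast, while trajectories just outside escape. At time $T/2$ a
barrier must therefore separate exponentially close points, and on the outer side
it is bounded by its initial values. The next lemma makes this quantitative. Let
\[
E_\delta:=\{x\in X\setminus S:\ \big||x_i|-1\big|\ge\delta,\ i=1,2\}.
\]

\begin{lemma}\label{lem:plane}
For system~(\ref{plane}) the disc $\bar X$ is backward invariant. Moreover, there
is $C_0$ such that for $0<\delta\le1/8$ and $\tau:=C_0\log(1/\delta)$:
\begin{itemize}
\item[(a)] every trajectory from $E_\delta$ reaches $X_\partial$ within time $\tau$;
\item[(b)] if $x\in S$ and $|x|\ge\delta$, then
$\mathrm{dist}(\varphi_\tau(x),\partial S)\le\delta$.
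\end{itemize}
\end{lemma}
\begin{proof}
On $X_\partial$ we have $\alpha=-3/2$ and
\[
x\cdot f=x_1x_2(x_2^2-x_1^2)+\tfrac32(x_1^4+x_2^4-9)
\ge-\tfrac{81}4+\tfrac32\cdot\tfrac{63}2>0,
\]
which gives backward invariance.

(a) By symmetry assume $x_1\ge1+\delta$ and $x_2>-1$ initially. Whenever
$x_i\ge1$ we have $\alpha x_i\le x_i(3-x_i^2)/4\le1/2$. If $x_2\ge1+\delta$, then
$\dot x_2=(x_2^2-1)(x_1-\alpha x_2)\ge x_2-1$, and the claim follows.

Otherwise $|x_2|\le1-\delta$ initially. While the trajectory is in $X$ we have
$\alpha\le1/2$ and $-\alpha\le(x_1^2-2)/4\le x_1-1/2$. Hence
$x_1-\alpha x_2\ge1/2$ and $\dot x_2\le-(1-x_2^2)/2$. So $x_2\le-3/4$ from some
time $C\log(1/\delta)$ on. At that time $x_1-1\ge\delta^{C}$, since
$|\dot x_1|\le C(x_1-1)$. Afterwards
$\dot x_1=(x_1^2-1)(-x_2-\alpha x_1)\ge(x_1-1)/2$, and the claim follows again.

(b) Let $H:=(1-x_1^2)(1-x_2^2)$. On $S$ we have $\alpha\ge1/4$ and
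$|x|^2/2\le1-H\le|x|^2$, so
\[
\dot H=-2\alpha|x|^2H\le-\tfrac12H(1-H).
\]
Therefore $H(\varphi_t(x))\le2\delta^{-2}e^{-t/2}$. It remains to note that
$\mathrm{dist}(\cdot,\partial S)^2\le H$ on $S$.
\end{proof}

\begin{theorem}\label{thm:plane}
For system~(\ref{plane}) there is $c>0$ such that the following holds for all
large $T$. The ROA contains $S$ and $\lambda(X_0(T)\setminus S)\le e^{-cT}$. For
every $k\le e^{cT}$ we have $d_k^*(T)=\lambda(X)$, the infimum is attained, and
every optimal solution has $w\equiv1$ and hence $X_{0k}=\emptyset$.
\end{theorem}
\begin{proof}
Put $\delta:=e^{-T/(2C_0)}$, so that $\tau=T/2$. The set $X\setminus(S\cup E_\delta)$
has area at most $C\delta$, which gives the first claim.

Let $v$ be a barrier of degree $d\le\delta^{-1/7}$ and let
$M:=\max_{\bar X}|v(0,\cdot)|$. Backward invariance and (B1) give
$v(\tau,\cdot)\le M$ on $\bar X$. By (B2), both $v(0,\cdot)$ and $v(\tau,\cdot)$
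are nonnegative on $E_\delta$.

Take $x\in S$ with $|x|\ge\delta$ and put $z:=\varphi_\tau(x)$. By
Lemma~\ref{lem:plane}(b) and symmetry we may assume $z_1\ge1-\delta$. Let
$e:=(1,-1)$ if $z_2\ge0$ and $e:=(1,1)$ otherwise. Then $z+se\in E_\delta$ for
$s\in[2\delta,1/2]$, so $0\le v(\tau,z+se)\le M$ for these $s$. By (B1) and
Lemma~\ref{lem:markov},
\[
v(0,x)\ge v(\tau,z)\ge-32d^2\delta M .
\]
Thus $v(0,\cdot)\ge-32d^2\delta M$ on $X$ outside a set of area $C\delta$, and the
negative part of $v(0,\cdot)$ has integral at most $Cd^2\delta M$.

On the other hand, Markov's inequality in the disc gives
$|\mathrm{grad}\,v(0,\cdot)|\le Cd^2M$ on $\bar X$. So $|v(0,\cdot)|\ge M/2$ on a
subset of $X$ of area at least $cd^{-4}$. Consequently, for large $T$ and $M\ne0$,
\[
\int_Xv(0,\cdot)\,d\lambda\ge(cd^{-4}-Cd^2\delta)M>0 .
\]
A feasible pair with $2k\le\delta^{-1/7}$ satisfies $w\ge1+v(0,\cdot)$ on $X$.
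Hence $\int_Xw\,d\lambda\ge\lambda(X)$, with equality only if $M=0$ and $w\equiv1$.
The pair $(0,1)$ is feasible and attains this value.
\end{proof}

The proof does not restrict the degree of $w$. Choosing different degrees for $v$
and $w$, as proposed in~\cite[Section~7.3]{inner}, therefore does not help unless
the degree of $v$ is exponential.

\section{A lower bound for all feasible solutions}

Theorem~\ref{thm:plane} leaves open the possibility that a suboptimal barrier,
only slightly negative on $S$, certifies a large set. In this section we
construct a system for which no such barrier exists. It has the form
\begin{equation}\label{skew}
\dot y=F(y),\qquad \dot h=\kappa\,h\,G(y,h),\qquad (y,h)\in\R^6\times\R .
\end{equation}
States with $h>0$ will be safe forever. The chaotic variable $y$ switches the slow
variable $h$ among three modes. Near every state we shall find a switching
sequence along which the values of a barrier on the unsafe side are bounded by
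the size of its negative values on the safe side. This removes the freedom to be
only slightly negative.

\subsection{The driving system}
Let $\Sigma$ be the product of the circle $\R/2\pi\mathbb Z$ and a compact convex
subset of $\R^4$, with coordinates $(\theta,\zeta)$. A \emph{horizontal curve} is a
$C^1$ curve $\theta\mapsto(\theta\bmod2\pi,\zeta(\theta))$ in $\Sigma$, defined on a
real interval, with $|\zeta'|\le2$. Its \emph{length} is the length of that
interval. Fix disjoint closed arcs $J_1,J_2,J_3$ of length one in the circle.

\begin{lemma}\label{lem:driver}
There are a polynomial vector field $F$ on $\R^6$ with flow $\psi_t$, polynomials
$q\ge0$, $a$ and $b$, a smoothly embedded copy of $\Sigma$, and a $C^1$ return time
$r:\Sigma\to[6,7]$ with $\Pi(\sigma):=\psi_{r(\sigma)}(\sigma)\in\Sigma$, such that:
\begin{itemize}
\item[(a)] $\Pi$ maps horizontal curves to horizontal curves, and the derivative
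of the new parameter $\theta$ with respect to the old one lies in $[9,11]$;
\item[(b)] $Y:=\{q\le1\}$ is compact, $\{q<1/2\}\neq\emptyset$,
$\mathrm{grad}\,q\cdot F<0$ on $\{1/2\le q\le1\}$, and every trajectory from $Y$
meets $\Sigma$ within time $7$;
\item[(c)] if $\theta(\sigma)$ lies in $J_1$, $J_2$ or $J_3$, then
$\int_0^{r(\sigma)}(a,b)(\psi_t(\sigma))\,dt$ is within $0.01$ of $(2,1)$, $(-2,1)$
or $(-1,-4)$, respectively.
\end{itemize}
\end{lemma}
\begin{proof}
Use coordinates $(\rho e^{is},z,\omega)\in\mathbb C^3$. Let $\beta\ge0$ be smooth and
$2\pi$-periodic, supported in $(0,\pi)$ modulo $2\pi$, with integral one over a
period. Let $\chi$ be smooth with $\chi(z)=(z/|z|)^{10}$ for $|z|\ge1/4$. Consider
first the smooth system
\[
\dot s=1,\quad\dot\rho=K(1-\rho),\quad
\dot\omega=K\beta(s)(\chi(z)-\omega),\quad\dot z=K\beta(s-\pi)(\omega-z)
\]
and the section $\Sigma:=\{s=0,\ \rho\in[\frac12,2],\ |z|\in[\frac12,2],\ |\omega|\le2\}$,
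with $\theta:=\arg z$ and $\zeta:=(\rho,|z|,\omega)$. The return time is $2\pi$ and the
return map is
\[
\rho_+=1+e^{-2\pi K}(\rho-1),\quad \omega_+=\chi(z)+e^{-K}(\omega-\chi(z)),\quad
z_+=\omega_++e^{-K}(z-\omega_+).
\]
As $K\to\infty$ this map tends in $C^1$ to
$(\theta,\zeta)\mapsto(10\theta,(1,1,e^{10i\theta}))$. Any map sufficiently
$C^1$-close to this limit satisfies (a) and sends $\Sigma$ into its relative
interior. Fix a large $K$. Let $F$ be a polynomial field sufficiently $C^1$-close
to the smooth one on a compact neighborhood of the orbit segments from $\Sigma$ to
$\Sigma$. Return times and return maps depend continuously on the field in the
$C^1$ topology, so (a) holds.

The set $W:=\{\psi_t(\sigma):\sigma\in\Sigma,\ 0\le t\le r(\sigma)\}$ is compact and
forward invariant. Since $F$ is transversal to $\Sigma$ and $\Pi(\Sigma)$ lies in
the relative interior of $\Sigma$, we have $\psi_8(W)\subset\mathrm{int}\,W$. Hence
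$\Lambda:=\bigcap_{t\ge0}\psi_t(W)\subset\mathrm{int}\,W$ is a compact asymptotically
stable set whose basin contains $W$. By the converse Lyapunov
theorem~\cite{wilson} there is a smooth function $V$ on the basin with $V=0$ on
$\Lambda$, and with $V>0$ and $\mathrm{grad}\,V\cdot F<0$ elsewhere.

Scale $V$ so that $V\ge3$ on $\partial W$. Let $V_1$ be a smooth function on $\R^6$
that equals $V$ on $W':=W\cap\{V\le2\}$ and is at least $2$ elsewhere. Choose $R$
with $W\subset\{|y|\le R/2\}$ and a polynomial $P$ that is $C^1$-close to $V_1$ on
$\{|y|\le R\}$. Put $q:=P^2+(|y|/R)^{2j}$ with $j$ large. Then $Y\subset W'$, and $q$
is $C^1$-close to $V^2$ on $W'$. This gives (b).

Finally, define $(a_0,b_0)(\psi_t(\sigma)):=\beta_1(t)\gamma(\theta(\sigma))$ for
$0\le t\le r(\sigma)$. Here $\beta_1$ is continuous, supported in $[1,2]$ and of
integral one, and $\gamma$ is a continuous map from the circle to $\R^2$ with the
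prescribed values on the three arcs. The map $(t,\sigma)\mapsto\psi_t(\sigma)$
identifies only points with $t\in\{0,r(\sigma)\}$, so $a_0$ and $b_0$ are well defined
and continuous on $W$. Uniform polynomial approximations of them satisfy (c).
\end{proof}

\subsection{The slow variable and the constraint set}
Complete the definition of system~(\ref{skew}) by
\[
G(y,h):=a(y)+b(y)h-(5h/4)^\nu,\qquad g(y,h):=1-q(y)^N-h^N .
\]
The parameters are chosen in the order $\nu$, $\kappa$, $N$.

Take $\nu$ odd and so large that $G\le-1$ on $Y\times[0.9,1]$, and that $(5h/4)^\nu$ and
its derivative are at most $0.001$ in absolute value on $[-0.7,0.7]$. Then
$Y\times[0,1]$ is forward invariant.

A \emph{step} is a passage from $\sigma\in\Sigma\cap Y$ to $\Pi(\sigma)$. It is in
\emph{mode} $i$ if $\theta(\sigma)\in J_i$. It acts on $h$ by an increasing map
$\Phi_\sigma$ that fixes $0$. We follow solutions only while $|h|\le1$. For small
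$\kappa>0$ the variable $h$ moves by at most $C\kappa\le0.01$ during a step, and
\begin{align}
|\Phi_\sigma(h)|&\ge e^{\kappa/2}|h| &&\text{in mode 1, for }-1\le h\le0.6,\label{m1}\\
\Phi_\sigma(h)&\le e^{-\kappa/2}h &&\text{in modes 2 and 3, for }0\le h\le1,\label{m2}\\
\Phi_\sigma(-\tfrac12)&\le-\tfrac12 &&\text{in modes 1 and 3},\label{m3}\\
\log\frac{\Phi_\sigma(h)}{\Phi_\sigma(\ell)}&\ge\log\frac h\ell+\frac\kappa2(h-\ell)
&&\text{in modes 1 and 2, for }0<\ell<h\le0.6.\label{m4}
\end{align}
To verify these, let $(\bar a,\bar b)$ be the integral in Lemma~\ref{lem:driver}(c).
Then
\[
\frac1\kappa\log\frac{\Phi_\sigma(h)}h
=\bar a+\bar bh+O(\kappa)-\int_0^{r(\sigma)}(5h(t)/4)^\nu dt .
\]
The last integral has the sign of $h$ and is at most $0.007$ when $h\le0.6$. This
gives (\ref{m1})--(\ref{m3}). For~(\ref{m4}), note that
$\frac d{dt}\log(h/\ell)=\kappa(h-\ell)(b(y)-e)$ with $|e|\le0.001$, that $h-\ell$
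changes by a factor $1+O(\kappa)$ during a step, and that $\bar b\ge0.99$. One more
smallness condition on $\kappa$, independent of $N$, is imposed in the proof of
Lemma~\ref{lem:steer}.

Finally take $N$ even and large. On $X_\partial\cap\{h\ge0\}$ we then have
\[
-\dot g/N=q^{N-1}\dot q+\kappa h^NG<0 .
\]
Indeed, if $h\le0.9$, then $q^N\ge1/2$ and the expression is at most $-c+C(0.9)^N$.
If $h\ge0.9$ and $q\ge1/2$, both terms are negative. If $h\ge0.9$ and $q\le1/2$, the
expression is at most $C2^{-N}-\kappa/2$. Therefore
\[
X^+:=X\cap\{h>0\}
\]
is forward invariant, and $\lambda(X^+)=\lambda(X)/2$. Note also that $\bar X$ is
compact, that $\{q\le1/2\}\times[-0.7,0.7]\subset X$, and that $\mathrm{grad}\,g\ne0$
on $X_\partial$.

\subsection{Steering}
The following lemma supplies the switching sequence. Once a trajectory $y(\cdot)$
is given, ``$h$ at time $t$'' means the state $(y(t),h)$.

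\begin{lemma}\label{lem:steer}
There is $C_1$ such that the following holds for all small $\delta>0$, with
$\tau:=C_1\log(1/\delta)$. Every ball of radius $\delta$ in $X\cap\{h<0\}$ contains a
state that reaches $X_\partial$ within time $\tau$. For every ball
$\mathcal B\subset X^+$ of radius $\delta$ there are a trajectory $y(\cdot)$ of $F$ and
times $0\le t_1\le t_2\le\tau$ such that:
\begin{itemize}
\item[(a)] each $h\in[\delta,0.4]$ at time $t_1$ comes from $\mathcal B$ at time $0$;
\item[(b)] each $h\in[-\frac12,0]$ at time $t_2$ comes from $[-\delta,0]$ at time
$t_1$, along a trajectory in $X$;
\item[(c)] each $h\in[\delta,0.4]$ at time $t_1$ is carried into $[0,\delta]$ at time $t_2$;
\item[(d)] each $h\in[-\frac12,-\delta]$ at time $t_2$ reaches $X_\partial$ by time $\tau$.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{Prescribing the modes.} Let $(y_0,h_0)$ be the center of the ball, so
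$|h_0|\ge\delta$. Let $U\subset Y$ be the ball of radius $\delta/2$ about $y_0$. By
Lemma~\ref{lem:driver}(b) there is $t_0\le C$ such that $\psi_{t_0}(y_0)\in\Sigma$ and
$\psi_t(Y)\subset\{q\le1/2\}$ for all $t\ge t_0$. The set $\psi_{t_0}(U)$ contains a
horizontal curve $\Gamma_0$ of length $c\delta$.

We define $\Gamma_{j+1}:=\Pi(\Gamma_j')$ for subcurves $\Gamma_j'\subset\Gamma_j$. While
$\Gamma_j$ has length less than one, take $\Gamma_j'=\Gamma_j$. Afterwards always take
$\Gamma_j'$ of length one. After $O(\log(1/\delta))$ steps each $\Gamma_j$ has length in
$[9,11]$. Since $9>2\pi+1$, we may from then on place $\Gamma_j'$ over any one of the
arcs $J_i$, that is, prescribe the mode. After finitely many choices, any point
of the last curve determines a trajectory with $y(0)\in U$ that follows all the
prescribed modes.

If $h_0<0$, prescribe mode 1 throughout. When this begins, the solution from
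$h_0$ has either left $X$ or satisfies $|h|\ge\delta^C$. By~(\ref{m1}) it leaves $X$
within $O(\log(1/\delta))$ further steps. From now on let $h_0>0$.

\emph{Stretching.} For a point of $\Gamma_j$ with parameter $\theta$, let
$u_j(\theta)$ and $\ell_j(\theta)$ be the values of $h$, on arrival at that point, of the
solutions that started at time $0$ from $h_0$ and from $h_0-\delta/2$. The segment
between these two initial states lies in $\mathcal B$. On $(\Sigma\cap Y)\times[0,1]$
we have $|\partial_\sigma\Phi|\le C\kappa$ and $|\partial_h\Phi|\le2$. Hence
\[
\sup|u_0'|\le C\kappa,\qquad \sup|u_{j+1}'|\le\tfrac19\big(C\kappa+2\sup|u_j'|\big),
\]
and so $|u_j'|\le C\kappa$ for all $j$. These constants do not depend on $\kappa$, $N$
or $\delta$. We take $\kappa$ so small that $u_j$ varies by at most $0.01$ on $\Gamma_j$.

Prescribe mode 1 if $u_j<1/2$ at the midpoint of $\Gamma_j$, and mode 2 otherwise.
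Along any trajectory following these choices, the mode is 1 when $u_j<0.49$ and 2
when $u_j\ge0.51$. We have $u_j\ge\delta^C$ when the rule starts. By (\ref{m1})
and~(\ref{m2}), after $O(\log(1/\delta))$ steps $u_j$ lies in $[0.48,0.52]$, and it stays
there while the rule is applied. At that stage Gronwall's inequality gives
$\Delta_j:=\log(u_j/\ell_j)\ge u_j-\ell_j\ge\delta^C$. From then on, by~(\ref{m4}),
\[
\Delta_{j+1}\ge\Delta_j+0.24\,\kappa(1-e^{-\Delta_j})
\ge\Delta_j+\tfrac\kappa8\min\{\Delta_j,1\}.
\]
After $O(\log(1/\delta))$ more steps we have $\ell_j\le\delta$ and $u_j\ge0.48$ on all of
$\Gamma_j$. Let $t_1$ be the time of arrival at this curve. Then (a) follows from the
intermediate value theorem.

\emph{The last three stages.} Let $j_\delta:=\lceil(2/\kappa)\log(1/\delta)\rceil$.
Prescribe $j_\delta$ steps in mode 1 and then $j_\delta$ steps in mode 3, and let $t_2$ be
the time at which they end. Finish with $j_\delta$ steps in mode 1.

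By~(\ref{m3}), in each step between $t_1$ and $t_2$ every point of $[-\frac12,0]$ has
a preimage in $[-\frac12,0]$. The connecting trajectory lies in
$\{q\le1/2\}\times[-0.51,0]\subset X$. By~(\ref{m1}), going back through the steps in
mode 1 multiplies $|h|$ by at most $\delta$. This proves (b). Positive solutions
stay in $[0,1]$, so (\ref{m2}) for the steps in mode 3 proves (c). Finally,
(\ref{m1}) for the last $j_\delta$ steps proves (d). The total time is
$O(\log(1/\delta))$.
\end{proof}

\subsection{The lower bound}
We use Wongkew's theorem~\cite{wongkew} in the following form. Within a fixed ball,
the $\delta$-neighborhood of the zero set of a nonzero polynomial of degree
$d\le1/\delta$ has volume at most $Cd\delta$.

\begin{theorem}\label{thm:skew}
For system~(\ref{skew}) in $\R^7$, with $X$ as above, the ROA contains the half
$X^+$ of $X$ for every $T$. There is $c>0$ such that, for all large $T$, every
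barrier $v$ of degree at most $e^{cT}$ satisfies
\[
\lambda(\{x\in X:v(0,x)<0\})\le e^{-cT}.
\]
In particular, $\lambda(X_{0k})\le e^{-cT}$ for every feasible solution
of~(\ref{lmi}) with $2k\le e^{cT}$.
\end{theorem}
\begin{proof}
The first claim was shown above. Put $\delta:=e^{-T/C_1}$, so that $\tau=T$. Let $v$
have degree $d\le\delta^{-1/3}$ and let $Z$ be its certified set. By
Lemma~\ref{lem:steer} and (B2), $Z$ contains no ball of radius $\delta$ in $\{h<0\}$.

Suppose that $Z$ contains a ball of radius $\delta$ in $X^+$. Take $y(\cdot)$, $t_1$
and $t_2$ from Lemma~\ref{lem:steer} and set $p_i(h):=v(t_i,y(t_i),h)$. By (a) and
(B1), $p_1<0$ on $[\delta,0.4]$. Let
\[
A:=\max_{[\delta,0.4]}(-p_1)>0 .
\]
Lemma~\ref{lem:markov} gives $p_1\le2A$ on $[-\delta,0]$. By (b) and (B1), $p_2\le2A$ on
$[-\frac12,0]$. By (d) and (B2), $p_2\ge0$ on $[-\frac12,-\delta]$. A second application
of Lemma~\ref{lem:markov} gives
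\[
p_2\ge-64d^2\delta A>-A\quad\text{on }[0,\delta].
\]
But (c) and (B1), applied to a point where $p_1=-A$, give a point of $[0,\delta]$
where $p_2\le-A$. This is a contradiction.

Every ball of radius $2\delta$ contains a ball of radius $\delta$ on one side of
$\{h=0\}$. So $Z$ contains no ball of radius $2\delta$, and each point of $Z$ is within
$2\delta$ of $\partial Z\subset\{g\cdot v(0,\cdot)=0\}$. Either $v(0,\cdot)\equiv0$ and $Z$
is empty, or Wongkew's theorem gives $\lambda(Z)\le Cd\delta\le C\delta^{2/3}$.
\end{proof}

\section{Upper bounds for the LMI relaxations}

In this section $f$ and $g$ are again arbitrary. We show that the inner hierarchy
never needs more than an exponential order, and that the outer hierarchy needs
far less. Since $\bar X$ is compact and is defined by one polynomial, Schm\"udgen's
theorem~\cite{schmudgen} shows that every polynomial positive on $\bar X$ lies in
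some $Q_k(g)$. In particular, all quadratic modules in~(\ref{lmi}) are Archimedean.

\subsection{Inner approximations}
Cut $f$ off smoothly outside a neighborhood of $\bar X$, which leaves the ROA
unchanged, and define the safety margin
\[
m(t,x):=\min_{0\le s\le T-t}g(\varphi_s(x)),\qquad -1\le t\le T.
\]
Extend $m$ to all real $t$ so that it is constant in $t$ beyond the two endpoints.
We have $X_0(T)=\{m(0,\cdot)>0\}$. We first show that few states have a small margin.

\begin{lemma}\label{lem:margin}
There are $C,\gamma>0$ such that $\lambda(\{0<m(0,\cdot)\le\eta\})\le e^{CT}\eta^\gamma$
for all $T\ge1$ and $0<\eta\le1$.
\end{lemma}
\begin{proof}
It suffices to treat small $\eta$. The maps $\varphi_s$, $|s|\le T$, have Lipschitz
constant at most $e^{CT}$. If the minimum is attained at $s=0$ or $s=T$, then $x$ or
$\varphi_T(x)$ lies in $\{0<g\le\eta\}$, a set of volume at most $C\eta^{1/\deg g}$.
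Such states satisfy the bound. This covers the case $\mathrm{grad}\,g\cdot f\equiv0$.

Each remaining trajectory meets $Z:=\{g>0,\ \mathrm{grad}\,g\cdot f=0\}$ at a point
where $g\le\eta$. The semialgebraic set $Z$ has dimension at most $n-1$. The set
$Z_0:=\mathrm{cl}\,Z\cap X_\partial$ lies in $\mathrm{cl}\,Z\setminus Z$, so it has
dimension at most $n-2$ \cite[Section~2.8]{bcr}. If $Z_0$ is empty, $g$ has a positive
lower bound on $Z$ and no trajectories remain. Otherwise the \L ojasiewicz
inequality \cite[Section~2.6]{bcr} gives $\mathrm{dist}(\cdot,Z_0)\le Cg^\gamma$ on $Z$,
where we may assume $\gamma\le1/\deg g$.

Put $\rho:=\eta^\gamma$. A bounded semialgebraic set of dimension at most $n-2$ has a
$\rho$-net $\{z_j\}$ of at most $C\rho^{2-n}$ points~\cite{yomdin}. Take such a net of
$Z_0$, and a $\rho$-net $\{s_i\}$ of $[0,T]$ of at most $2T/\rho$ points. Each remaining
state is within $e^{CT}\rho$ of one of the points $\varphi_{-s_i}(z_j)$. These states
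have total volume at most $CT\rho^{1-n}(e^{CT}\rho)^n$, which is of the required form.
\end{proof}

We also need the effective Positivstellensatz of Baldi and Mourrain~\cite{baldi}.
If $g_1,\dots,g_m$ generate an Archimedean quadratic module, there are a box and a
constant $C$ with the following property. A polynomial of degree at most $d$ that
is bounded by one in absolute value on the box, and is at least $\epsilon>0$ on
$\{g_1\ge0,\dots,g_m\ge0\}$, lies in $Q_k(g_1,\dots,g_m)$ for $k\ge(2d/\epsilon)^C$.

\begin{theorem}\label{thm:inner}
For every $f$ and $g$ as in Section~2 there is $C$ such that
$d_k^*(T)\le\lambda(X_0^c(T))+\varepsilon$ whenever $T\ge1$, $0<\varepsilon\le1$ and
$k\ge(e^T/\varepsilon)^C$.
\end{theorem}
\begin{proof}
Call a quantity \emph{moderate} if it is at most $(e^T/\varepsilon)^C$. Choose $\eta$
so that the bound in Lemma~\ref{lem:margin} equals $\varepsilon$, and put
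$u:=-\min\{1,\max\{0,m/\eta\}\}$. For $x$ in any fixed bounded set, $u$ has a moderate
Lipschitz constant $L$. It vanishes where $g\le0$. The margin is nondecreasing
along trajectories, so $\Lo u\le0$ almost everywhere for $-1\le t\le T$. Moreover,
\[
\int_X(1+u(0,\cdot))\,d\lambda\le\lambda(X_0^c(T))+\varepsilon .
\]

Let $u_\rho$ be a mollification of $u$ at a small scale $\rho$, with a kernel that uses
only earlier times. Then $|u_\rho-u|\le L\rho$. Since $f$ is Lipschitz,
$\Lo u_\rho\le CL\rho$ on $[0,T]\times\bar X$. Choose $\rho$, with $1/\rho$ moderate, so
that both bounds are at most $\varepsilon/T$. The derivatives of $u_\rho$ of any fixed
order are moderate.

Now use the variables $(s,x)$ with $s=t/T$. In these variables the quadratic modules
in~(\ref{lmi}) do not depend on $T$. Fix a box that contains $[0,1]\times\bar X$ and
is large enough for the effective Positivstellensatz. Jackson's theorem for $C^1$
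approximation on this box gives a polynomial $p$, of moderate degree and moderate
$C^1$ norm on the box, with $|p-u|\le2\varepsilon$ and $\Lo p\le2\varepsilon/T$ on
$[0,T]\times\bar X$. Put
\[
v:=p+3\varepsilon(2-t/T),\qquad w:=1+v(0,\cdot).
\]
Then $-\Lo v\ge\varepsilon/T$ on $[0,T]\times\bar X$, $v\ge\varepsilon$ on
$[0,T]\times X_\partial$, and $w\ge\varepsilon$ on $\bar X$. Hence $(v,w)$ is feasible at
a moderate order. Its cost is at most
$\lambda(X_0^c(T))+(1+8\lambda(X))\varepsilon$. Rescaling $\varepsilon$ ends the proof.
\end{proof}

\subsection{Outer approximations}
An outer approximation has to certify that trajectories leave $\bar X$. Up to a
small volume, those that leave do so within a time independent of $T$. The only
cost of a long horizon is then that $\Lo v$ must be accurate to order $1/T$.

\begin{theorem}\label{thm:outer}
For every $f$ and $g$ as in Section~2 and every $\varepsilon>0$ there are
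$C_\varepsilon$ and $T_\varepsilon$ such that
$o_k^*(T)\le\lambda(\bar X_0(T))+\varepsilon$ whenever $T\ge T_\varepsilon$ and
$k\ge C_\varepsilon\log^2T$.
\end{theorem}
\begin{proof}
In this proof constants may depend on $\varepsilon$. Fix a box $B=[-R,R]^n$ with
$\bar X$ in its interior, so that each $R^2-x_i^2$ lies in some $Q_k(g)$. Call a
function \emph{Gevrey} if its derivatives of order $j$ are bounded by $C^{j+1}(j!)^2$.
This class contains bump functions and is closed under products, integration and
composition with analytic maps.

\emph{A smooth certificate.} Let $X_\infty:=\bigcap_T\bar X_0(T)$. Choose a compact set
$K\subset\bar X\setminus X_\infty$ with
$\lambda(\bar X\setminus K)\le\lambda(X_\infty)+\varepsilon$. Each $x\in K$ is the start of
an injective orbit segment $\varphi_r(x)$, $0\le r\le r_1$, that ends outside $\bar X$.
Around it take analytic flow-box coordinates $(r,\xi)$, $-2e<r<r_1+2e$, in which
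$x=(0,0)$, $f=\partial/\partial r$, and $g<0$ for $r\ge r_1$.

Choose Gevrey bump functions $\chi(\xi)$, $b_1(r)$ and $b_2(r)$ as follows: $\chi$ is
supported in the chart and $\chi(0)=1$, $b_1$ is supported in $(-e,0)$, $b_2$ is
supported in $(r_1,r_1+e)$, and $\int b_1^2=\int b_2^2=1$. Let $\vartheta$ be a Gevrey
function equal to one on $(-\infty,\frac14]$ and to zero on $[\frac12,\infty)$. Define
\[
u_x:=-\vartheta\Big(\frac{t-r}T\Big)^2\chi(\xi)^2\int_{-\infty}^r(b_1^2-b_2^2),
\]
extended by zero outside the chart. Since $t-r$ and $\xi$ are constant along
trajectories,
\[
-\Lo u_x=(\vartheta\chi b_1)^2+g\cdot\big(\vartheta\chi b_2/\sqrt{-g}\big)^2 .
\]
For large $T$ we have $u_x(T,\cdot)=0$, and $u_x(0,\cdot)$ is independent of $T$,
nonpositive, and negative near $x$. By compactness, a finite positive combination
$u$ of these functions satisfies, for large $T$,
\[
-\Lo u=\sum_i(\alpha_i^2+g\beta_i^2),\qquad u(T,\cdot)=0,\qquad u(0,\cdot)\le-I_K ,
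\]
where $I_K$ is the indicator function of $K$.

Choose a polynomial $w$, independent of $T$, with
$\varepsilon<w-\max\{0,1+u(0,\cdot)\}<2\varepsilon$ on $B$. Then $w\in Q_k(g)$ for a fixed
$k$, and $\int_Xw\,d\lambda\le\lambda(X_\infty)+(1+2\lambda(X))\varepsilon$. On $B$ write
$w-1-u(0,\cdot)-\varepsilon=\sigma^2$ with $\sigma>0$.

\emph{Passing to polynomials.} In the variables $(s,x)\in[0,1]\times B$, $s=t/T$, the
functions $u$, $\alpha_i$, $\beta_i$ and $\sigma$ are Gevrey uniformly in $T$. Their
Chebyshev coefficients of degree $j$ are therefore at most $Ce^{-c\sqrt j}$. The
truncations at degree $d$, marked by hats, have $C^1$ error at most $Ce^{-c\sqrt d}$.
Hence the polynomials
\[
e_1:=-\Lo\hat u-\sum_i(\hat\alpha_i^2+g\hat\beta_i^2),\quad e_2:=\hat u(T,\cdot),\quad
e_3:=w-1-\hat u(0,\cdot)-\varepsilon-\hat\sigma^2
\]
have degree $O(d)$ and are at most $Ce^{-c\sqrt d}$ in absolute value on the box. For
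each of them, the absolute values of the Chebyshev coefficients sum to at most
$\eta:=Cd^{n+1}e^{-c\sqrt d}$.

We absorb these errors by a known device, see e.g.~\cite{gribling}. Let $P$ be a
product of Chebyshev polynomials in the normalized coordinates $z_i$ of the box. A
univariate Chebyshev polynomial $P_j$ satisfies
$1-P_j(z)^2=(1-z^2)\cdot(\text{a square})$. By telescoping, $1-P^2$ lies in the
quadratic module, at order $O(1+\deg P)$. So does $2(1\pm P)=(1\pm P)^2+(1-P^2)$.
Therefore $e_1+\eta\in Q_k(t(T-t),g)$ and $e_2+\eta,\,e_3+\eta\in Q_k(g)$ for some $k=O(d)$.

Put $v:=\hat u+\eta(T+1-t)$. Then
\begin{gather*}
-\Lo v=\sum_i(\hat\alpha_i^2+g\hat\beta_i^2)+(e_1+\eta),\qquad v(T,\cdot)=e_2+\eta,\\
w-1-v(0,\cdot)=\hat\sigma^2+(e_3+\eta)+\varepsilon-\eta(T+2).
\end{gather*}
So $(v,w)$ is feasible for the outer problem once $\eta(T+2)\le\varepsilon$, which
holds for some $d=O(\log^2T)$. Since $X_\infty\subset\bar X_0(T)$, rescaling
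$\varepsilon$ ends the proof.
\end{proof}

The four theorems and inequality~(\ref{gap}) combine as follows.

\begin{corollary}
Consider system~(\ref{plane}) with a fixed $\varepsilon\in(0,4)$, or
system~(\ref{skew}) with a fixed $\varepsilon\in(0,\lambda(X)/2)$. As $T\to\infty$,
the least order $k$ with $d_k^*(T)\le\lambda(X_0^c(T))+\varepsilon$ is $e^{\Theta(T)}$,
while the least order with $o_k^*(T)\le\lambda(X_0(T))+\varepsilon$ is $O(\log^2T)$.
\end{corollary}

\section{Conclusion}

The convergence theorems of~\cite{inner} cannot be made quantitative with a
subexponential dependence on the horizon, even for a fixed planar system. In
dimension seven this remains true for every objective function and every way of
certifying the barrier inequalities. For autonomous systems with target $X$, an
exponential order is also sufficient, and the outer hierarchy needs only a
polylogarithmic one.

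Several questions remain open. The constants in the upper and lower exponents do
not match. Both examples use invariant lines or hyperplanes, and we do not know
whether exponential growth occurs on an open set of systems with target $X$. The
system of Theorem~\ref{thm:skew} is obtained by polynomial approximation and is not
explicit, and we do not know whether a planar system can have the same property.
Finally, the lower bounds do not cover barriers that are rational in the state or
that use a state-dependent multiplier, which makes these natural candidates for
long horizons.

\end{document}
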